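# A Short Proof of the Axioms of Causal Irrelevance

Claude

*Autonomous unpublished manuscript*

## Abstract

Galles and Pearl showed that deterministic causal irrelevance satisfies five of the six axioms of path interception in directed graphs, and can violate the sixth, transitivity. We give a short proof under their assumptions: the endogenous variables are finite in number, feedback is allowed, and every subtheory has a unique solution. We show that irrelevance is equivalent both to a condition on pairs of states and to the absence of direct causes. Three axioms can be read off the first condition and two off the second, and only one implication needs an argument. We also show that their graphical test for sentences about irrelevance is unsound in the presence of feedback. Over a fixed set of variables, the test is correct for theories that are recursive at each value of the exogenous variables.

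## 1 Introduction

In [Galles and Pearl, 1997], the claim that $X$ has no influence on $Y$ while $Z$ is held fixed was interpreted through structural equations. The central result, Theorem 3 of that paper,[^1] says that this relation obeys the axioms of path interception other than transitivity. The present paper derives all five axioms from one implication.

The original proof has two layers. It first establishes two laws of counterfactuals, Composition and Reversibility, by substituting equations into one another. It then treats the axioms one at a time, three of them by contradiction. [Halpern, 2000] gave a direct proof of Reversibility, which improves the first layer. [Bonet, 2001], who extended the calculus, refers to the original arguments for the second.

We start instead from the reasons why the axioms hold in graphs. Decomposition and strong union hold because interception is monotone. The two intersection axioms hold because an open path can be shortened until no inner node belongs to any of the sets under discussion. Each reason has a causal counterpart, a *global* and a *local* form of irrelevance. The global form implies irrelevance, and irrelevance implies the local form, directly from the definitions. It remains only to pass from the local form back to the global one.

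Section 2 fixes the notation, and Section 3 states and proves the theorem. Section 4, which that proof does not use, examines the graphical test that Galles and Pearl built on the theorem. We do not treat their probabilistic notion of irrelevance.

[^1]: Numbers of theorems, definitions and figures refer to the preprint version.

## 2 Causal Theories

**Definition 1** (Causal Theory) *A causal theory $T$ has a finite set $V$ of endogenous variables, a set $U$ of exogenous variables, and a function $f_B$ for each $B\in V$, whose arguments are $U$ and other members of $V$. A* state *is an assignment $v$ of values to $V$. Given a value $u$ of $U$, the state $v$* obeys *$B$ if $v_B=f_B(v,u)$.*

The variables may have arbitrary domains. A distribution over $U$ plays no part in what follows.

**Definition 2** (Subtheory) *Let $s$ be an assignment to $S\subseteq V$. A* solution *of the subtheory $T_s$ at $u$ is a state that extends $s$ and obeys every variable outside $S$.*

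Like Galles and Pearl, we assume throughout that **every subtheory has exactly one solution at every $u$**. The value of $Y$ in that solution is written $Y_s(u)$. Juxtaposition denotes the union of sets or of assignments.

## 3 Causal Irrelevance

The sets $X,Y,Z,W\subseteq V$ are pairwise disjoint, as usual for axioms of this kind.

**Definition 3** (Causal Irrelevance) *$CI_T(X,Z,Y)$ holds if*

$$Y_{sx}(u)=Y_{sx'}(u)$$

*for all $u$, all values $x,x'$ of $X$, and all assignments $s$ to any set $S$ with $Z\subseteq S\subseteq V\setminus X$.*

This is Definition 6 of Galles and Pearl, with their quantifier over every subtheory of $T_z$ written out.[^2]

[^2]: In particular, $S$ may meet $Y$. [Bonet, 2001] forbids this and obtains a different relation, for which Right-Decomposition has to be weakened; see also [Pearl, 2000].

### 3.1 The Axioms

**Theorem 1** (Galles and Pearl) *Every causal theory satisfies:*

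1.1 (Right-Decomposition) $CI_T(X,Z,YW)\Longrightarrow CI_T(X,Z,Y)\ \&\ CI_T(X,Z,W)$

1.2 (Left-Decomposition) $CI_T(XW,Z,Y)\Longrightarrow CI_T(X,Z,Y)\ \&\ CI_T(W,Z,Y)$

1.3 (Strong Union) $CI_T(X,Z,Y)\Longrightarrow CI_T(X,ZW,Y)$

1.4 (Right-Intersection) $CI_T(X,ZW,Y)\ \&\ CI_T(X,ZY,W)\Longrightarrow CI_T(X,Z,YW)$

1.5 (Left-Intersection) $CI_T(X,ZW,Y)\ \&\ CI_T(W,ZX,Y)\Longrightarrow CI_T(XW,Z,Y)$

*Some causal theory violates:*

1.6 (Transitivity) $CI_T(X,Z,Y)\Longrightarrow CI_T(a,Z,Y)\vee CI_T(X,Z,a)\quad\forall a\notin XYZ$

### 3.2 Global and Local Forms of Irrelevance

**Definition 4** (Direct Cause) *For distinct $A,B\in K\subseteq V$, we call $A$ a* direct cause *of $B$* relative to $K$ *if $B_k(u)\ne B_{k'}(u)$ for some $u$ and some assignments $k,k'$ to $K\setminus\{B\}$ that differ only at $A$.*

**Theorem 2** (Equivalence) *The following are equivalent.*

**(G)** *At every $u$, if two states agree on $Z$, and both obey every variable outside $X$ on which they differ, then they agree on $Y$.*

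**(C)** *$CI_T(X,Z,Y)$.*

**(L)** *For every $K\supseteq XYZ$, no member of $X$ is a direct cause of a member of $Y$ relative to $K$.*

**Proof:**

(G) $\Rightarrow$ (C). The solutions of $T_{sx}$ and $T_{sx'}$ form a pair of the kind described in (G).

(C) $\Rightarrow$ (L). For $B\in Y$, take $S=K\setminus(X\cup\{B\})$ in Definition 3.

(L) $\Rightarrow$ (G). Let $v,v'$ be such a pair, and let $S$ be the set of variables outside $X$ on which they agree. Then $Z\subseteq S$, and both states obey every variable outside $XS$. Put $K=XSY$. Let $w$ be the solution obtained by fixing $X$ as in $v'$ and the rest of $K$ as in $v$. Since $w_Y=v_Y$, it suffices to show that $w=v'$.

Take $B\in Y\setminus S$ and fix $K\setminus\{B\}$ as in $v$. The solution is $v$ itself. Now move the members of $X$, one at a time, to their values in $v'$. By (L), $B$ keeps the value $v_B$. The last solution therefore agrees with $w$ on $K$, so by uniqueness it is $w$. As $B$ was left free, $w$ obeys $B$.

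Thus $w$ obeys every variable outside $XS$, as does $v'$, and the two agree on $XS$. By uniqueness, $w=v'$. $\square$

### 3.3 Proof of Theorem 1

**1.1, 1.2, 1.3.** Use (G). Shrinking $X$ or enlarging $Z$ leaves fewer pairs of states to consider, and shrinking $Y$ asks less of each pair.[^3] $\square$

**1.4, 1.5.** Use (L). In either axiom, all three statements range over the same sets $K\supseteq XYZW$. The conclusion excludes exactly the direct causes that one or the other premise excludes. $\square$

**1.6.** Let $X,Y,U_1$ be binary, let $W$ range over $\{0,1,2\}$, and put

$$x=u_1,\qquad w=x,\qquad y=\begin{cases}1&\text{if }w=2\\0&\text{otherwise.}\end{cases}$$

If $W$ or $Y$ is fixed, $X$ cannot change $Y$. If neither is fixed, $Y=0$. Hence $CI_T(X,\emptyset,Y)$ holds. But $X$ can change $W$, and $W$ can change $Y$, so transitivity fails with $a=W$. $\square$

[^3]: If $W$ is allowed to overlap $X$ or $Y$ in 1.3, with the shared variables held fixed, the conclusion reads $CI_T(X\setminus W,ZW,Y\setminus W)$. The same argument covers it.

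### 3.4 Comparison to Earlier Work

The proof needs no substitution of equations and no preliminary calculus of counterfactuals. Left-Decomposition, formerly derived from Composition, becomes monotonicity. Right-Intersection, formerly derived from two uses of Composition and one of Reversibility, becomes the same observation as Left-Intersection. Subtheories that fix part of $Y$ or $W$ need no separate treatment.

Several ingredients come from elsewhere. Identifying two states because they solve a common subtheory is the device in Halpern's proof of Reversibility. Changing inputs one at a time is how Galles and Pearl prove Left-Intersection, and our example for 1.6 is a reduced version of their Figure 8. Direct causation relative to a set of variables appears in [Spirtes *et al.*, 1993], and is closely related to marginalization in [Bongers *et al.*, 2021]. Condition (G) resembles the description of unique sink orientations by pairs of vertices in [Szabó and Welzl, 2001].

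The closest model for Theorem 2 is the equivalence of pairwise and global separation in [Pearl and Paz, 1987]. There the equivalence is deduced from the graphoid axioms. Here it is proved first, from the equations, and the axioms follow.

## 4 Causal Relevance and Directed Graphs

Write $int(X,Z,Y)_G$ if every directed path from $X$ to $Y$ in the graph $G$ meets $Z$. Consider a sentence

$$\alpha_1\ \&\cdots\&\ \alpha_n\Longrightarrow\beta_1\vee\cdots\vee\beta_m\qquad(m\ge1)\tag{1}$$

whose atoms are irrelevance statements. Its *Horn components* are the sentences obtained by keeping a single $\beta_j$. Theorem 8 of Galles and Pearl asserts that (1) holds in all causal theories exactly when some Horn component, read as a sentence about $int$, holds in all directed graphs.

**That assertion is false as stated.** Appendix A gives a Horn sentence that holds in all directed graphs and fails in a theory with feedback. The original argument assumes that a disjunction introduced by transitivity cannot be eliminated, but reasoning by cases can eliminate it.

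The test is correct for a smaller class. Following [Bonet, 2001], call $T$ *recursive* if, for each $u$, the variables can be ordered so that each $f_B(\cdot,u)$ depends only on predecessors of $B$. The order may vary with $u$.

**Theorem 3** (Recursive Theories) *Fix $V$. A sentence (1) about given subsets of $V$ holds in all recursive theories on $V$ if and only if some Horn component holds in all directed graphs on $V$.*

The proof adapts Bonet's fragments and direct sums, and Eq. (2) below is a form of his Linearity axiom.

**Proof:**

(i) *If.* Let a recursive $T$ satisfy every $\alpha_i$ and violate $\beta_j=CI_T(X,Z,Y)$. We construct a graph that does the same.

By (L), there are $A\in X$, $B\in Y$, $u$, values $a,a'$ of $A$, and an assignment $c$ that fixes $Z$ but neither $A$ nor $B$, such that $B_{ca}(u)\ne B_{ca'}(u)$. Keep $A,B,u$, and choose $c,a,a'$ so that $c$ fixes as many variables as possible. Then:

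> $(*)$ At $u$, once $c$ is extended to any further variables other than $A$ and $B$, the value of $B$ does not depend on $A$.

Let $v,v'$ be the solutions under $ca$ and $ca'$. By $(*)$, they differ on every variable that $c$ leaves free, since a variable on which they agree could be fixed at its common value. List these variables as $A_0,\dots,A_r$, in the order belonging to $u$. Variables preceding $A$ agree in $v$ and $v'$, and variables following $B$ can be fixed without affecting $B$. Hence $A_0=A$ and $A_r=B$.

We claim that, for $i<l$, the variable $A_i$ can change $A_l$ with everything outside $\{A_i,\dots,A_l\}$ fixed.

If $i=0$, put $w=v$. Otherwise, let $p$ be the value of $A_i$ in $v$, and let $w$ be the solution under $ca'p$. In both cases $w_B=v_B$, by $(*)$ in the second case. The states $w$ and $v'$ agree on the variables fixed by $c$ and on $A_0,\dots,A_{i-1}$, and both obey $A_{i+1},\dots,A_l$. Later variables cannot affect $A_l$. So it suffices to show that $w$ and $v'$ differ on $A_l$.

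This is already known if $i=0$ or $l=r$. In the remaining case, suppose that both give $A_l$ the value $q$. Suppressing $c$ and $u$,

$$v_B=B_{a'p}=B_{a'pq}=B_{apq}=B_{aq}=B_{a'q}=v'_B.\tag{2}$$

The first equality is $w_B=v_B$. The second and sixth fix $A_l$ at the value it already has. The third and fifth are $(*)$. The fourth holds because $A_i$ precedes $A_l$ and so takes the value $p$ under $aq$. Since $v_B\ne v'_B$, the claim follows.

Let $G$ have only the edges $A_0\to\cdots\to A_r$. This path avoids $Z$, so $\beta_j$ fails in $G$. If some premise $CI_T(X',Z',Y')$ failed in $G$, a segment $A_i,\dots,A_l$ would lead from $X'$ to $Y'$ and avoid $Z'$. Applying 1.1–1.3 to that premise would contradict the claim.

(ii) *Only if.* Suppose that, for each $j$, some graph satisfies every $\alpha_i$ and violates $\beta_j$. Delete all its edges except those of one simple path $P_j$ that violates $\beta_j$. The $\alpha_i$ remain true.

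Build a binary theory in which $u$ selects an index $j$ and supplies one bit for each variable. A variable with an immediate predecessor on $P_j$ copies that predecessor, and every other variable copies its own bit. This theory is recursive. In any subtheory, a free variable takes the value of its nearest fixed predecessor on $P_j$, or of an exogenous bit if there is none. An irrelevance therefore holds exactly when the corresponding interception holds in every $P_j$. The theory satisfies every $\alpha_i$ and no $\beta_j$, so it violates (1). $\square$

## 5 Conclusions

Why does causal irrelevance behave so much like path interception? When all subtheories have unique solutions, it shares two features with interception: it is monotone, and its failure is always witnessed by a single cause and a single effect. These are conditions (G) and (L), and they account for all five axioms. For recursive theories, the resemblance extends to every Horn sentence over a fixed set of variables. With feedback it does not.

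## A Appendix: Counterexample

Consider the sentence with the six premises

1. $CI_T(X,AB,Y)$
2. $CI_T(AB,CD,Y)$
3. $CI_T(CD,\emptyset,AB)$
4. $CI_T(X,D,C)$
5. $CI_T(B,A,Y)$
6. $CI_T(A,BC,D)$

and the conclusion $CI_T(X,\emptyset,Y)$.

**The sentence holds in every directed graph**, for any disjoint sets of nodes $X,A,B,C,D,Y$. Suppose the premises hold and there is a path from $X$ to $Y$. By premise 1, it has a last node $t$ in $AB$. By premises 2 and 3, it meets $CD$, and its first node $r$ in $CD$ comes after $t$. Premise 4 gives $r\in D$, and premise 5 gives $t\in A$. The segment from $t$ to $r$ avoids $BC$, contrary to premise 6.

**The sentence fails in a causal theory.** Let $X,Y,U_1$ be bits, let $A,B,C,D$ be pairs of bits, and let $\oplus$ denote addition modulo 2. Put

$$\begin{aligned}
x&=u_1, & a&=(x,\ b_1), & b&=(x,\ a_1),\\
c&=(a_2\oplus b_2,\ d_2), & d&=(c_1,\ b_2), & y&=d_1\oplus c_2.
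\end{aligned}$$

In the order $x,a_1,b_1,a_2,b_2,c_1,d_2,c_2,d_1,y$, each bit depends only on $u_1$ and earlier bits. Hence every subtheory has a unique solution. Premises 1, 2, 3 and 6 can be read from the arguments of the equations.

For premise 4, fix $D$ and vary $X$. We may assume that $C$ is free. The bit $c_2$ is constant. If $A$ and $B$ are both free, then $c_1=x\oplus x=0$. If either is fixed, then $a_2$ and $b_2$ are both constant, and so is $c_1$.

For premise 5, fix $A$ and vary $B$. We may assume that $Y$ is free. If $C$ and $D$ are both free, then $y=(a_2\oplus b_2)\oplus b_2=a_2$. If either is fixed, then $d_1$ and $c_2$ are both constant, and so is $y$.

With only $X$ fixed, however, $a=b=(x,x)$ and $c=d=(0,x)$. Thus $y=x$, and the conclusion fails. $\square$

The use of pairs to carry an influence through one variable twice is taken from the proof of Theorem 11 in [Bonet, 2001]. The two cancellations are added here so that the sentence is valid in graphs even when its letters denote sets of nodes.
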